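# Sharp Hellinger Rates for Nonparametric Maximum Likelihood in Mixture of Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric maximum likelihood estimator (NPMLE) fits a mixture of linear regressions without fixing the number of components. Jiang and Guntuboyina bounded its squared Hellinger prediction error by a multiple of $(\log n)^{p+1}/n$ when the true and fitted coefficients lie in a known ball of $\mathbb R^p$. We determine the minimax rate for every sample size and every signal-to-noise ratio $M\ge1$, up to constants depending only on $p$, and prove that the NPMLE attains it. For fixed $M$ the rate is $(\log n/\log\log n)^p/n$. It changes form at $M=n^{1/(2p-1)}$, beyond which it is $\min(1,\sqrt{M/n})$ up to an explicit logarithmic factor. For $p\ge2$ we also prove nearly parametric bounds for the NPMLE with no support constraint, under arbitrary designs.

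**Keywords:** finite-sample Hellinger error, minimax rate, mixture of regressions, nonparametric maximum likelihood estimator (NPMLE), phase transition

## 1 Introduction

### 1.1 Mixture of regressions

Let $x_1,\dots,x_n\in\mathbb R^p$ be regressors and let $\sigma>0$ be known. In the mixture of linear regressions model, each response has its own coefficient vector, drawn from an unknown probability measure $G^*$. Thus $y_1,\dots,y_n$ are independent and $y_i$ has density $f^{G^*}_{x_i}$, where

$$f_x^G(y)=\int\frac1\sigma\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,\mathrm dG(\beta)\tag{1.1}$$

and $\phi$ is the standard normal density. For a closed set $K\subseteq\mathbb R^p$, an NPMLE is any measurable choice of

$$\hat G\in\arg\max_{G(K)=1}\sum_{i=1}^n\log f^G_{x_i}(y_i).\tag{1.2}$$

Its prediction error is measured by

$$\mathfrak H_n^2(f^{\hat G},f^{G^*})=\frac1n\sum_{i=1}^n\mathfrak H^2(f_{x_i}^{\hat G},f_{x_i}^{G^*}),\qquad \mathfrak H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

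### 1.2 Related work

The closest work is Jiang and Guntuboyina (2021), who show that a maximizer exists when $K$ is compact or equal to $\mathbb R^p$. Their main risk bound (Theorem 3.1, numbered Theorem 3 on arXiv) applies when $K$ is a ball of radius $R$ carrying $G^*$ and $\|x_i\|\le B$. With $\sigma=1$, $M=RB$ and $\operatorname{Log}x=\max(1,\log x)$, it has order

$$n^{-1}\max\big\{(\log n)^{p+1},\ M^p(\operatorname{Log}(n/M^p))^{p/2+1}\big\}.\tag{1.3}$$

They give no lower bound, and their risk analysis does not cover $K=\mathbb R^p$. Li, Zhang and Bing (2026) obtain the order $(\log n)^{p+1}/n$ for logistic mixtures, also under a support constraint.

More is known for Gaussian location mixtures in $\mathbb R^d$. Zhang (2009) and Saha and Guntuboyina (2020) proved the bound $(\log n)^{d+1}/n$. Hundrieser and Manole (2026) for $d=1$, and Wang and Li (2026) for all $d$, improved it to $(\log n)^d/n$, which is minimax for sub-Gaussian mixing measures. On a fixed compact set, Jiang (2026) obtained $(\log n)^{d+1}/\{n(\log\log n)^d\}$. On a fixed interval, Chen and Wu (2026) showed that the minimax rate is $\log n/(n\log\log n)$ and that the NPMLE is within a factor $\log\log n$ of it.

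These results concern identically distributed data. Moreover, an unconstrained location NPMLE is supported in the convex hull of the sample, and regression offers no such localization.

### 1.3 Main results

Let $M=RB/\sigma\ge1$. We prove that the minimax risk under the least favorable design has the following order, and that the NPMLE achieves this bound under every design.

| Range of $M$ | Minimax squared Hellinger risk |
|---|---|
| $1\le M\le\sqrt{\log n}$ | $n^{-1}\{\log n/\log(e\sqrt{\log n}/M)\}^p$ |
| $\sqrt{\log n}\le M\le n^{1/(2p-1)}$ | $n^{-1}M^p\{\operatorname{Log}(n/M^{2p-1})\}^{p/2}$ |
| $M\ge n^{1/(2p-1)}$ | $\min\{1,\sqrt{(M/n)\operatorname{Log}(M^{2p-1}/n)}\}$ |

The first two rows sharpen the logarithms in (1.3). For $p\ge2$ the third can gain a power of $n$. Indeed, (1.3) is trivial once $M\ge n^{1/p}$, whereas uniform consistency holds exactly when $M=o(n/\log n)$.

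We then remove the support constraint. For $p\ge2$, the NPMLE over $\mathbb R^p$ satisfies the same bounds with $M+\sqrt{\log n}$ in place of $M$.

### 1.4 Notation and Organization

Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. Positive constants $c,C,C_p$, and those implicit in $\asymp$, depend only on $p$ and may change between occurrences. Section 2 states the theorems and Section 3 records what remains open. The proofs are in the appendices.

## 2 Bounds on prediction error

For $M\ge1$, put $\Lambda=\max\{1,|\log(n/M^{2p-1})|\}$ and

$$d_n(M)=\begin{cases}\Big(\dfrac{\Lambda}{\log(1+\sqrt\Lambda/M)}\Big)^p,&M^{2p-1}\le n,\\[2mm] \min\{n,\sqrt{nM\Lambda}\},&M^{2p-1}>n.\end{cases}\tag{2.1}$$

The table above gives the order of $d_n(M)/n$. We have $1\le d_n(M)\le Cn$, and $d_n(M')\asymp d_n(M)$ whenever $M'\asymp M$. In the first case of (2.1), $d_n(M)\ge(M\sqrt\Lambda)^p$.

**Theorem 2.1 (Fixed design upper bound).** *Let $M\ge1$. Suppose that $G^*(K)=1$ and $|x_i^\top\beta|\le M\sigma$ for all $i\in[n]$ and $\beta\in K$. Then*

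$$\mathbb P\Big\{\mathfrak H_n^2(f^{\hat G},f^{G^*})\ge C_pt^2\frac{d_n(M)}n\Big\}\le e^{-t^2d_n(M)}\quad\text{for all }t\ge1,\tag{2.2}$$

*and*

$$\mathbb E\,\mathfrak H_n^2(f^{\hat G},f^{G^*})\le C_p\frac{d_n(M)}n.\tag{2.3}$$

The next theorem shows that no estimator has a better guarantee.

**Theorem 2.2 (Minimax lower bound).** *Let $M=RB/\sigma\ge1$. There are design points with $\max_i\|x_i\|\le B$ such that every estimator $\tilde f$ of the $n$ conditional densities satisfies*

$$\sup_{G^*:\,G^*\{\|\beta\|\le R\}=1}\mathbb E\,\mathfrak H_n^2(\tilde f,f^{G^*})\ge c\,\frac{d_n(M)}n.$$

Informally, the transition arises because each response sees only a one-dimensional projection of $G^*$. Replacing $G^*$ by $k$ randomly drawn atoms therefore costs about $M/k$ in squared Hellinger distance, whatever $p$ is. Estimating these atoms costs about $k\Lambda/n$, and the two costs balance at $\sqrt{M\Lambda/n}$. A similar elbow occurs in convex aggregation (Tsybakov, 2003).

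The proof of Theorem 2.1 splits each likelihood vector into a finite-dimensional part and a remainder that is approximated by sampling. We control the first part without logarithmic loss, for any subspace and any design.

### 2.1 The unconstrained NPMLE

The following result allows $K=\mathbb R^p$. It assumes only a tail bound on the responses.

**Theorem 2.3.** *Suppose that $G^*(K)=1$. Let $L\ge\sqrt{\log n}$ satisfy*

$$\sum_{i=1}^n\mathbb P\{|y_i|>L\sigma\}\le1.\tag{2.4}$$

*(a) For every $p\ge1$, $\mathbb E\,\mathfrak H_n^2(f^{\hat G},f^{G^*})\le C_0\sqrt{pL\log n/n}$, where $C_0$ is an absolute constant.*

*(b) If $p\ge2$, then (2.2) and (2.3) hold with $d_n(L)$ in place of $d_n(M)$.*

If $\|x_i\|\le B$ and $G^*\{\|\beta\|\le R\}=1$, we may take $L=RB/\sigma+\sqrt{2\log n}$. For $p\ge2$, the unconstrained NPMLE is therefore minimax, without knowledge of $R$, whenever $RB/\sigma\ge\sqrt{\log n}$. For a bounded design and a sub-Gaussian $G^*$, its risk is $O((\log n)^p/n)$, which is smaller than the constrained bound (1.3).

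Part (a) allows $p$ to grow almost linearly in $n$. It is related to the $n^{-1/2}$ bounds of Rakhlin, Panchenko and Mukherjee (2005) for mixtures of densities bounded above and below.

### 2.2 Random design

**Theorem 2.4.** *Let $(x_i,y_i)$ be i.i.d., with $x_i\sim\mu$ and conditional density $f^{G^*}_{x_i}$. Suppose that $G^*(K)=1$ and $\sup_{\beta\in K}|x^\top\beta|\le M\sigma$ for $\mu$-almost every $x$, where $M\ge1$. Then (2.2) and (2.3) hold for the loss $\int\mathfrak H^2(f_x^{\hat G},f_x^{G^*})\,\mathrm d\mu(x)$.*

## 3 Conclusions

The support-constrained NPMLE is minimax rate optimal at every signal-to-noise ratio $M\ge1$. For the unconstrained NPMLE we prove the same when $p\ge2$ and $M\ge\sqrt{\log n}$. For smaller $M$, our unconstrained bound exceeds the minimax rate by a factor of order at most $(\log\log n)^p$, and we have not determined whether that factor is needed. The optimal dependence of the constants on $p$, and the extension to nonlinear regression functions, also remain open.

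## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74, 2008.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

S. Hundrieser and T. Manole. Preprint, 2026. Theorem 1.1, as reported in Wang and Li (2026).

H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

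H. Jiang and A. Guntuboyina. A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816, 2021.

M. Li, P. Zhang and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

H. Montgomery and R. Vaughan. Hilbert's inequality. *J. London Math. Soc. (2)*, 8, 1974.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Rakhlin, D. Panchenko and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM Probab. Stat.*, 9, 2005.

S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48, 2020.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

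S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.

C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica*, 19, 2009.

## Appendix A Hellinger accuracy

This appendix reduces the risk bounds to an approximation problem for a fixed data set. All constants in it are absolute. By rescaling, we take $\sigma=1$ from now on. Write

$$\phi_i(\beta)=\phi(y_i-x_i^\top\beta),\quad f_i=\int\phi_i\,\mathrm dG^*,\quad g_i^G=\int\phi_i\,\mathrm dG,\quad \mathcal H(G)=n\mathfrak H_n^2(f^G,f^{G^*}).$$

A *scheme* consists of a linear subspace $V\subseteq\mathbb R^n$, a countable set $\mathcal W\subseteq\mathbb R^n$, and code lengths satisfying $\sum_{w\in\mathcal W}e^{-\operatorname{len}(w)}\le1$. It may depend on the data. A *representation* of $g\in[0,\infty)^n$ in the scheme is an identity

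$$g=v+\mathbb EW+\eta,$$

where $v\in V$, $\eta\in\mathbb R^n$, and $W$ is a square-integrable random element of $\mathcal W$. The randomness of $W$ is auxiliary, and the data are held fixed. The *cost* of the representation is

$$\underbrace{\dim V+\mathbb E\operatorname{len}(W)}_{\text{size}}+\underbrace{\sum_{i=1}^n\min\Big\{1,\frac{\operatorname{Var}W_i}{(f_i+g_i)^2}+\frac{|\eta_i|}{f_i}\Big\}}_{\text{distortion}}.$$

Representations of nonnegative vectors can be added. One adds the subspaces, concatenates the codes, and takes the random elements independent. Size and distortion are both subadditive under this operation.

**Proposition A.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\Xi$ be a measurable function of the data. Suppose that, for each data set and each $r<\infty$, some scheme represents $g^G$ at cost at most $\Xi+c_0\mathcal H(G)$ for every probability measure $G$ on $K\cap\{\|\beta\|\le r\}$. If $G^*(K)=1$, then*

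$$\mathbb E e^{sc_0\mathcal H(\hat G)}\le\mathbb Ee^{s\Xi}\qquad\text{for }0<s\le1.$$

Let $\chi(u)=\min(u^2,1)$. Fix a function $\psi:\mathbb R\to\mathbb R$ with Lipschitz derivative such that $\psi(u)=u-u^2/8$ on $[-1,4]$ and $\psi(u)=2$ for $|u|\ge4$. Then $\psi^2\le C\chi$. Checking $u\le4$ and $u>4$ separately gives, for $u>-1$,

$$\frac u{1+u}\le\psi(u)-\frac{\chi(u)}{16},\qquad \psi(u)+\frac{\chi(u)}{16}\le u-\frac{(\sqrt{1+u}-1)^2}{16}.\tag{A.1}$$

For real $u$ and a centered random variable $\zeta$, Taylor's formula and boundedness give

$$|\mathbb E\psi(u+\zeta)-\psi(u)|\le C\min(1,\mathbb E\zeta^2),\qquad \mathbb E\chi(u+\zeta)\le\chi(u)+\min(1,\mathbb E\zeta^2).\tag{A.2}$$

With independent uniform signs $\varepsilon_i$, define

$$\mathcal R(u)=\sum_{i=1}^n\{\varepsilon_i\psi(u_i)-\chi(u_i)/16\}.$$

This is an offset process in the sense of Liang, Rakhlin and Sridharan (2015). The next lemma bounds it by a PAC-Bayesian argument (Catoni, 2007). The prior uses random subsets, following ideas of Clarkson and Shor (1989) and the leverage score bound of Cohen et al. (2015).

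**Lemma A.1.** *There is an absolute $\lambda>0$ such that every affine subspace $\mathcal A\subseteq\mathbb R^n$ of dimension $D$ satisfies $\mathbb E_\varepsilon\exp\{\lambda\sup_{u\in\mathcal A}\mathcal R(u)\}\le e^{CD}$.*

*Proof of Lemma A.1.* Parametrize $\mathcal A$ by $u_i(\theta)=b_i+a_i^\top\theta$, $\theta\in\mathbb R^D$. Let $T\ge8$, $0<q\le1/2$, $0<\lambda\le1$ and $\delta>0$. For $S\subseteq[n]$, put

$$F_S(\theta)=\delta\|\theta\|^2+\sum_{i\in S}u_i(\theta)^2,\qquad H_S=\delta\,\mathrm{Id}+\sum_{i\in S}a_ia_i^\top.$$

If $\theta_S$ minimizes $F_S$, then $(\theta-\theta_S)^\top H_S(\theta-\theta_S)\le F_S(\theta)$. Define a prior $\Pi$ on pairs $(S,\theta')$ by including each index in $S$ independently with probability $q$, and then drawing $\theta'\sim N(\theta_S,H_S^{-1})$.

Fix $\theta$, and write $u=u(\theta)$ and $I=\{i:|u_i|>T\}$. Define $Q$ by conditioning $S$ to avoid $I$, and then drawing $\theta'\sim N(\theta,H_S^{-1})$. We have

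$$\mathrm{KL}(Q\|\Pi)\le2q|I|+\tfrac12\mathbb E_QF_S(\theta)\le qT^2\sum_i\chi(u_i)+\delta\|\theta\|^2.\tag{A.3}$$

Under $Q$ and given $S$, the variable $u_i'=u_i(\theta')$ is $N(u_i,\tau_i)$, where $\tau_i=a_i^\top H_S^{-1}a_i$. The quantity $\tau_i'=a_i^\top H_{S\setminus\{i\}}^{-1}a_i\ge\tau_i$ is independent of whether $i\in S$. For $i\in S$, the Sherman–Morrison formula gives $\tau_i=\tau_i'/(1+\tau_i')$. Since $\sum_{i\in S}\tau_i\le D$,

$$D\ge q\sum_{i\notin I}\mathbb E_Q\frac{\tau_i'}{1+\tau_i'}\ge\frac q2\sum_{i\notin I}\mathbb E_Q\min(1,\tau_i).$$

For $i\in I$, we have $\psi(u_i)=2$ and $\chi(u_i)=1$. A normal density at distance $t$ from its mean is at most $1/t$, whatever its variance. Hence $Q\{|u_i'|\le4\}\le16/T$ for these $i$. Applying (A.2) to the other indices, we obtain

$$\sum_i|\mathbb E_Q\psi(u_i')-\psi(u_i)|\le\frac{CD}q+\frac CT\sum_i\chi(u_i),\qquad \sum_i\mathbb E_Q\chi(u_i')\le\sum_i\chi(u_i)+\frac{2D}q.\tag{A.4}$$

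Let $\Psi=\sum_i\{\lambda\varepsilon_i\psi(u_i')-\lambda^2\psi(u_i')^2/2\}$ and $Z=\log\mathbb E_\Pi e^\Psi$. The variable $Z$ does not depend on $\theta$, and $\mathbb E_\varepsilon e^Z\le1$. The variational inequality $\mathbb E_Q\Psi\le Z+\mathrm{KL}(Q\|\Pi)$, together with (A.3) and (A.4), gives

$$\lambda\sum_i\varepsilon_i\psi(u_i)\le Z+\Big(qT^2+\frac{C\lambda}T+C\lambda^2\Big)\sum_i\chi(u_i)+\frac{CD}q+\delta\|\theta\|^2.$$

Choose $T$ large, then $\lambda$ small, then $q$ small, so that the bracket is at most $\lambda/16$. This yields $\mathbb E_\varepsilon\exp\{\lambda\sup_{\|\theta\|\le r}\mathcal R(u(\theta))\}\le e^{CD+\delta r^2}$. Let $\delta\to0$ and then $r\to\infty$. □

*Proof of Proposition A.1.* Put $u_i^G=g_i^G/f_i-1$. By continuity, suprema over $G$ below may be restricted to a countable family of finitely supported measures.

We first use convexity of the model, as in van de Geer (2000). Differentiating the likelihood at $\hat G$ toward $G^*$ gives $\sum_iu_i^{\hat G}/(1+u_i^{\hat G})\ge0$. For fixed $G$, we have $\mathbb Eu_i^G=0$ and $\sum_i\mathbb E(\sqrt{1+u_i^G}-1)^2=\mathcal H(G)$. Let $\tilde u^G$ be computed from an independent copy of the data, and let $\tilde{\mathbb E}$ average over that copy. Then (A.1) implies

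$$\frac{\mathcal H(\hat G)}{32}\le\tilde{\mathbb E}\sup_G\Big[\sum_i\Big\{\psi(u_i^G)-\psi(\tilde u_i^G)-\frac{\chi(u_i^G)+\chi(\tilde u_i^G)}{16}\Big\}-\frac{\mathcal H(G)}{32}\Big].$$

Apply Jensen's inequality, exchange each observation with its copy at random, and use Cauchy–Schwarz. For $t>0$ this gives

$$\mathbb Ee^{t\mathcal H(\hat G)/64}\le\mathbb E\exp\Big[t\sup_G\{\mathcal R(u^G)-\mathcal H(G)/64\}\Big].\tag{A.5}$$

Now fix the data, $r$, and the corresponding scheme. For a representation of $g=g^G$, put $u=u^G$, $\zeta=(W-\mathbb EW)/f$ and $U=(v+W)/f-1=u+\zeta-\eta/f$, with coordinatewise division. We claim that

$$|\mathbb E\psi(U_i)-\psi(u_i)|\quad\text{and}\quad\mathbb E\chi(U_i)-\chi(u_i)$$

are at most $C$ times the $i$th distortion term. Both functions are bounded and Lipschitz, so it suffices to treat $\eta_i=0$. If $u_i\le8$, use (A.2) and $f_i+g_i\le10f_i$. If $u_i>8$, neither function changes unless $|\zeta_i|\ge u_i-4\ge0.4(f_i+g_i)/f_i$, and Chebyshev's inequality applies. This proves the claim.

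Apply Lemma A.1 to each affine space $(V+w)/f-1$ and sum over $w\in\mathcal W$. The variable

$$Z=\sup_{v,w}\{\lambda\mathcal R((v+w)/f-1)-C\dim V-\operatorname{len}(w)\}$$

then satisfies $\mathbb E_\varepsilon e^Z\le1$. Averaging over $W$ and using the claim, we get, for an absolute $C_1\ge1$,

$$\lambda\mathcal R(u^G)\le Z+C_1\{\Xi+c_0\mathcal H(G)\}.$$

Take $c_0=\lambda/(64C_1)$ and $t=s\lambda/C_1$. For measures supported in $\{\|\beta\|\le r\}$, the expectation over the signs on the right of (A.5) is at most $e^{s\Xi}$. Monotone convergence as $r\to\infty$ finishes the proof. □

## Appendix B Approximation results

For $I\subseteq[n]$, a Borel set $E\subseteq\mathbb R^p$ and $\tau\ge0$, define

$$\|\beta\|_I=\max_{i\in I}|x_i^\top\beta|,\qquad g_i^{I,E}=\mathbf 1\{i\in I\}\int_E\phi_i\,\mathrm dG,\qquad \Omega_I(\tau)=\sum_{i\in I}\min(1,\tau/f_i).$$

Since $\mathbb E\min(1,\tau/f_i)=\int\min(f^{G^*}_{x_i},\tau)$, condition (2.4) gives

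$$\mathbb E\Omega_I(\tau)\le2L\tau|I|+1.\tag{B.1}$$

Any sum $\Omega$ of independent $[0,1]$-valued variables satisfies

$$\mathbb Ee^\Omega\le e^{2\mathbb E\Omega}.\tag{B.2}$$

Every nonempty finite family in $\mathbb R^p$ has a *spanner*: a nonempty subfamily of at most $p$ vectors that generates every member with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). To obtain one, choose from the family a basis of its span with maximal volume, and apply Cramer's rule.

The schemes in the next three lemmas do not depend on $G$. The first lemma combines local Taylor expansion, as in Zhang (2009) and Jiang and Guntuboyina (2021), with Maurey's sampling method (Pisier, 1981).

**Lemma B.1.** *Let $0<h\le\ell$, let $\kappa>0$, and let $m\ge0$ be an integer. Suppose that $N\ge1$ balls of $\|\cdot\|_I$-radius $h$ cover $E$. Then some scheme represents every $g^{I,E}$ with $\eta=0$ and*

$$\text{size}\le Nm^p+1+C\bar k\log(e+N/\bar k),\qquad \operatorname{Var}W_i\le\frac{4^pe^{25p^2\ell^2}}{\kappa}\Big(\frac h{4\ell}\Big)^mg_i^{I,E},$$

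*where $\bar k=\kappa G(E)$.*

Note that $\bar k\log(e+N/\bar k)$ is increasing in $\bar k$ and is at most $\bar k+N$.

*Proof of Lemma B.1.* Partition $E$ into at most $N$ Borel cells, each contained in one of the balls. All vectors below are set to zero outside $I$.

Consider a cell whose ball has center $\beta_0$. Using a spanner of $(x_i)_{i\in I}$, write $x_i^\top(\beta-\beta_0)=h\sum_{r\le p}c_{ir}s_r(\beta)$, where $|c_{ir}|\le1$ and $|s_r(\beta)|\le1$ on the cell. Expand

$$\phi\Big(y_i-x_i^\top\beta_0-h\sum_rc_{ir}s_r\Big)=\sum_{\alpha\in\mathbb Z_{\ge0}^p}t_{\alpha,i}\,s^\alpha.$$

For real $t$ and complex $z$, we have $|\phi(t+z)|^2\le\phi(t)e^{|z|^2}$. On the polydisc $|s_r|\le\varrho:=4\ell/h$, the argument above is within $5p\ell$ of $y_i-x_i^\top\beta$ for every $\beta$ in the cell. Cauchy's estimate therefore gives, for every such $\beta$,

$$t_{\alpha,i}^2\le\varrho^{-2|\alpha|}e^{25p^2\ell^2}\phi_i(\beta).$$

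Let $V$ be spanned by the vectors $t_\alpha$ with $|\alpha|<m$, over all cells. Then $\dim V\le Nm^p$.

Given $\beta$, draw $\alpha$ with probability $\pi_\alpha=2^{-|\alpha|-p}$, and then a sign $\xi$ with mean $s(\beta)^\alpha$. The vector $w=\xi t_\alpha\mathbf 1\{|\alpha|\ge m\}/\pi_\alpha$ has mean equal to the Taylor remainder. Since $\varrho\ge4$,

$$\mathbb E(w_i^2\mid\beta)\le2^pe^{25p^2\ell^2}\phi_i(\beta)\sum_{|\alpha|\ge m}(2/\varrho^2)^{|\alpha|}\le4^pe^{25p^2\ell^2}\varrho^{-m}\phi_i(\beta).$$

Take a Poisson process with intensity $\kappa G|_E$, draw an independent $w$ at each point, and set $W=\kappa^{-1}\sum w$. Then $g^{I,E}-\mathbb EW\in V$, and the variance bound follows.

Encode $W$ by its number $k$ of points, the multiset of their cells, and their marks $(\alpha,\xi)$. The first item has length $(k+1)\log2$. The second has length $\log\binom{N+k-1}k\le k+k\log(1+N/k)$, and this bound is concave in $k$. Each mark has length $\log(2/\pi_\alpha)$, with mean at most $C$. Since $\mathbb Ek=\bar k$, Jensen's inequality gives the size bound. □

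**Lemma B.2.** *Let $M\ge1$. There is $\tau=\tau(n,M,p)$ with $n\tau(M+\sqrt{\log n})\le Cd_n(M)$ such that the following holds. If $E\subseteq\{\|\beta\|_I\le pM\}$, then some scheme represents every $g^{I,E}$ at cost at most $Cd_n(M)+\Omega_I(\tau)$.*

*Proof of Lemma B.2.* For $h\le M$, Lemma B.1 applies with $N\le(3pM/h)^p$. A bound $\operatorname{Var}W_i\le\tau g_i^{I,E}$ makes the distortion at most $\Omega_I(\tau)$.

If $M^{2p-1}\le n$, take

$$\ell=\sqrt\Lambda,\quad h=\min(M,\ell),\quad m=\Big\lceil\frac{26p^2\Lambda}{\log(4\ell/h)}\Big\rceil,\quad\kappa=M^p.$$

For either value of $h$, we have $Mm/h\le Cd_n(M)^{1/p}$. The size is thus at most $C(Nm^p+M^p)\le Cd_n(M)$. The variance bound holds with $\tau=4^pe^{-\Lambda}M^{-p}$. Finally, $n\tau\le4^pM^{p-1}$ and $\log n\le\Lambda+2p\log M$, so

$$n\tau(M+\sqrt{\log n})\le CM^p\sqrt\Lambda\le Cd_n(M).$$

If $M^{2p-1}>n$ and $d_n(M)<n$, take $h=\ell=1$, $m=0$ and $\kappa=\sqrt{nM/\Lambda}$. Then $N/\kappa\le C\sqrt\Lambda e^{\Lambda/2}$, so the size is at most $1+C\kappa\Lambda\le Cd_n(M)$. We may take $\tau=C/\kappa$. This suffices because $\sqrt{\log n}\le CM$ and $nM/\kappa=d_n(M)$.

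In the remaining case $d_n(M)=n$. Take $\tau=0$ and $\eta=g^{I,E}$, at cost at most $n$. □

The last lemma places no restriction on $E$.

**Lemma B.3.** *Let $\tau>0$ and $\Omega=\Omega_I(\tau)$. Some scheme represents every $g^{I,E}$ at cost at most*

$$1+\Omega+C'p\,\tau^{-1}G(E)\operatorname{Log}\Omega,$$

*where $C'$ is absolute.*

*Proof of Lemma B.3.* A condition $\phi_i(\beta)>t$ is determined by the signs of at most two affine functions of $\beta$. For $k\ge p$, any $k$ such conditions therefore produce at most $(C'k/p)^p$ patterns. Hence the class of functions $i\mapsto\phi_i(\beta)$ has pseudo-dimension at most an absolute multiple of $p$.

By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $d$ has, for $0<\epsilon\le1$, an $\epsilon$-net of size at most $e(d+1)(2e/\epsilon)^d$ in $L^1$ of any probability measure. Put $\omega_i=\min(1,\tau/f_i)$. We obtain a set $\mathcal N\subseteq[0,1]^I$ with $\log|\mathcal N|\le C'p\operatorname{Log}\Omega$, and a measurable map $\pi:\mathbb R^p\to\mathcal N$ with

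$$\sum_{i\in I}\omega_i|\phi_i(\beta)-\pi_i(\beta)|\le1.$$

Take $V=\{0\}$ and $W=\tau\sum\pi(\beta)$, where the sum runs over a Poisson process with intensity $\tau^{-1}G|_E$. Encoding $k$ points with length $(k+1)\log2+k\log|\mathcal N|$ gives size at most $1+C'p\tau^{-1}G(E)\operatorname{Log}\Omega$.

The error $\eta=g^{I,E}-\mathbb EW$ satisfies $\sum_{i\in I}\omega_i|\eta_i|\le G(E)$, and $\operatorname{Var}W_i\le\tau(g_i^{I,E}+|\eta_i|)$. Considering $f_i\le\tau$ and $f_i>\tau$ separately, the $i$th distortion term is at most $\omega_i+2\omega_i|\eta_i|/\tau$. Summing over $I$ completes the proof. □

*Proof of Theorems 2.1 and 2.4.* Condition (2.4) holds with $L=M+\sqrt{2\log n}$. Apply Lemma B.2 with $I=[n]$ and $E=K$, and then Proposition A.1 with $\Xi=Cd_n(M)+\Omega_{[n]}(\tau)$. By (B.1) and (B.2),

$$\mathbb Ee^{c\mathcal H(\hat G)}\le e^{Cd_n(M)}.\tag{B.3}$$

Markov's inequality gives (2.2), and Jensen's inequality gives (2.3).

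For random design, set $\mathcal H(G)=n\int\mathfrak H^2(f_x^G,f_x^{G^*})\,\mathrm d\mu(x)$ and exchange whole pairs $(x_i,y_i)$ when deriving (A.5). Every other step is unchanged. □

## Appendix C The unconstrained NPMLE

The proof uses the fact that a measure with small Hellinger error has little mass on coefficients that are extreme at many design points. We also need a covering estimate.

**Lemma C.1.** *Let $\mathcal B\subseteq\mathbb R^p$ be a symmetric convex body, let $A_1\subseteq A_2\subseteq\mathcal B$ be convex (possibly empty), and let $0<\delta\le1$. Then $A_2\setminus A_1$ is covered by at most*

$$C\{\delta^{-p}\operatorname{vol}(A_2\setminus A_1)/\operatorname{vol}(\mathcal B)+\delta^{1-p}\}$$

*translates of $\delta\mathcal B$.*

*Proof of Lemma C.1.* By John's theorem and a linear change of variables, assume $[-1,1]^p\subseteq\mathcal B\subseteq[-p,p]^p$. A grid cube of side $\delta$ that meets $A_2\setminus A_1$ either lies inside that set or meets $\partial A_1\cup\partial A_2$. The first kind is counted by volume. There are at most $C\delta^{1-p}$ of the second kind, because the $\delta\sqrt p$-neighborhood of each convex boundary has volume at most $C\delta$. □

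*Proof of Theorem 2.3.* For (a), apply Lemma B.3 with $I=[n]$, $E=\mathbb R^p$ and $\tau=\sqrt{p\log n/(nL)}$. Since $\operatorname{Log}\Omega\le\log n$, Proposition A.1, (B.1) and (B.2) give

$$\log\mathbb Ee^{c_0\mathcal H(\hat G)}\le C'\sqrt{npL\log n}\tag{C.1}$$

with $C'$ absolute. Jensen's inequality proves (a).

For (b), it suffices to prove (B.3) with $d_n(L)$. Here $\Lambda$ is evaluated at $L$. If $L>\sqrt n$, then $\Lambda\ge\frac12\log n$, and the claim follows from (C.1) and $\mathcal H\le2n$. Assume henceforth that $L\le\sqrt n$.

**Step 1: ordering the design.** Repeatedly remove a spanner from the remaining design points, and relabel the points in order of removal. Let

$$\iota(\beta)=\max\{i:|x_i^\top\beta|>pL\},\qquad\max\emptyset=0.$$

If $|x_i^\top\beta|>pL$, then each spanner up to and including the one containing $x_i$ has a member $x$ with $|x^\top\beta|>L$. There are at least $i/p$ such spanners. Hence $\iota(\beta)\le p\,\#\{i:|x_i^\top\beta|>L\}$.

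When $|t|>L$, the law $N(t,1)$ puts mass at least $1/2$ outside $[-L,L]$. Using $g\le2f+2(\sqrt g-\sqrt f)^2$ and (2.4), we find

$$\int\iota\,\mathrm dG\le2p\sum_i\int_{|y|>L}f^G_{x_i}(y)\,\mathrm dy\le4p\{1+\mathcal H(G)\}.\tag{C.2}$$

For $\rho\ge2$, let $J=\lfloor\log_\rho n\rfloor+1$ and define

$$I_j=\{i\in[n]:\rho^j\le i<\rho^{j+1}\}\quad(0\le j<J),\qquad k(\beta)=\min\{k\in\mathbb Z_{\ge0}:\iota(\beta)<\rho^k\}.$$

If $k(\beta)\le j$, then $|x_i^\top\beta|\le pL$ for all $i\ge\rho^j$. Below, $A\ge e$ is a large constant depending only on $p$.

**Step 2: the case $n^{1/(4p)}\le L\le\sqrt n$.** Take $\rho=\max(2,n^{1/(8p)})$, so that $J\le8p+1$. On $I_j$, apply Lemma B.2 with $M=L$ to $\{k(\beta)\le j\}$. Apply Lemma B.3 with $\tau_j=A\rho^{-j}\log n$ to the complement.

We have $\sum_j\rho^jG\{k(\beta)>j\}\le2\int\iota\,\mathrm dG$. By (C.2), for large $A$ the total cost is at most

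$$Cd_n(L)+\Omega_{[n]}(\tau)+\sum_j\Omega_{I_j}(\tau_j)+c_0\mathcal H(G).$$

By (B.1), the random terms have total mean at most $C\{d_n(L)+\rho L\log n\}$. This is at most $Cd_n(L)$, since $d_n(L)\ge\min(L^2,\sqrt{nL})\ge Ln^{1/(4p)}$. Proposition A.1 with $s=1/2$ and (B.2) give the claim.

**Step 3: decomposition when $L<n^{1/(4p)}$.** Take $\rho=2$. Now $\Lambda\ge\frac12\log n$, and so

$$L^pJ^{p/2}\le Cd_n(L),\qquad J\le CL^2,\qquad\int2^{k(\beta)}\mathrm dG\le C\{1+\mathcal H(G)\}.\tag{C.3}$$

Fix $r>0$ and let $G$ be supported in $\{\|\beta\|\le r\}$. The sets $\mathcal B_j=\{\|\beta\|\le r:k(\beta)\le j\}$ are increasing symmetric convex bodies. Denote their volumes by $v_j$, and put $\mathcal B_{-1}=\emptyset$ and $v_{-1}=0$.

We split $g^G$ according to the level $k$ of $\beta$ and the block $j$ of the observation. For the pairs with $j\ge k+2$ we use a dyadic Whitney decomposition. Let $w\in\{1,2,4,\dots\}$ be largest such that $a=\lfloor k/w\rfloor$ and $b=\lfloor j/w\rfloor$ satisfy $b-a\ge2$. Maximality gives $b-a\in\{2,3\}$. These pairs are thereby partitioned into squares

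$$[aw,(a+1)w)\times[bw,(b+1)w),\qquad bw<J.$$

There are at most $2J/w$ squares of side $w$, and a given $k$ occurs in at most two of them. A square corresponds to the piece $g^{I,E}$ with

$$I=\{i\in[n]:2^{bw}\le i<2^{(b+1)w}\},\qquad E=\mathcal B_{(a+1)w-1}\setminus\mathcal B_{aw-1}.$$

**Step 4: the squares.** Apply Lemma B.1 to each square, with $h=\ell=\sqrt w$, $m=26p^2w$ and $\kappa=2^{aw}/(Aw)$. For $i\in I$,

$$\operatorname{Var}W_i\le4^pAw\,2^{-(a+5)w}g_i^{I,E}\le4^pA\,g_i^{I,E}/i.$$

Variances add across squares. The sum of these representations therefore has distortion at most $4^pA\sum_j\Omega_j$, where $\Omega_j=\Omega_{I_j}(2^{-j})$.

Its size is at most $C\sum(Nw^p+\bar k)$, where the sum is over squares, and $\sum\bar k\le4A^{-1}\int2^{k(\beta)}\mathrm dG$. To bound $N$, apply Lemma C.1 with $\mathcal B=\mathcal B_{bw}$ and $\delta=\sqrt w/(pL)$. Here $\delta\le1$ because $2w\le\log_2n$. Since $p\ge2$,

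$$Nw^p\le CL^pJ^{p/2-1}\frac{w\,(v_{(a+1)w-1}-v_{aw-1})}{v_{bw}}+CL^{p-1}w^{(p+1)/2}.$$

The second terms sum to at most $CL^{p-1}J^{(p+1)/2}\le CL^pJ^{p/2}$.

For the first terms, observe that $k+w<bw$ whenever $aw\le k<(a+1)w$. Therefore

$$\frac w{v_{bw}}\le2\sum_{k+w/2<j\le k+w}\frac1{v_j}.$$

For fixed $k$, these ranges of $j$ are disjoint as $w$ varies. It follows that

$$\sum_{\text{squares}}\frac{w\,(v_{(a+1)w-1}-v_{aw-1})}{v_{bw}}\le4\sum_{0\le k<j<J}\frac{v_k-v_{k-1}}{v_j}\le4J.$$

Hence $\sum Nw^p\le CL^pJ^{p/2}$.

**Step 5: the remaining pairs.** On $I_j$, it remains to treat $E_j=\{k(\beta)\ge j-1\}$. Apply Lemma B.3 with $\tau=A2^{-j}\operatorname{Log}\Omega_j$. This is allowed because schemes may depend on the data. Since $\Omega_{I_j}(\tau)\le A\Omega_j\operatorname{Log}\Omega_j$, the cost is at most

$$1+A\Omega_j\operatorname{Log}\Omega_j+C\frac{\log A}A2^jG(E_j).$$

Also $\sum_j2^jG(E_j)\le4\int2^{k(\beta)}\mathrm dG$. Combine this with Step 4 and (C.3). For large $A$, the total cost is at most $\Xi+c_0\mathcal H(G)$, where

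$$\Xi=C\Big\{d_n(L)+\sum_{j<J}\Omega_j\operatorname{Log}\Omega_j\Big\}$$

does not depend on $r$.

The variables $\Omega_j$ are independent, and (B.1) gives $\mathbb E\Omega_j\le3L$. By Chernoff's bound,

$$\mathbb P\{\Omega_j\ge z\}\le(3eL/z)^z\le z^{-z/3}\qquad\text{for }z\ge z_0=(3eL)^{3/2}.$$

Thus $\mathbb E\exp(\frac14\Omega_j\operatorname{Log}\Omega_j)\le\exp(\frac14z_0\log z_0)+3\le e^{CL^2}$. Since $JL^2\le Cd_n(L)$, Proposition A.1 with a small constant $s$ completes the proof. □

## Appendix D Minimax lower bound

By rescaling, take $\sigma=1$, $B=\sqrt p$ and $R=M/\sqrt p$. For integers $N\ge M$ and $1\le N'\le N$ with $(3N')^{p-1}\le n$, set

$$h=\frac M{pN},\qquad\Gamma=h\big(\{0,\dots,N-1\}\times\{0,\dots,N'-1\}^{p-1}\big),\qquad D=|\Gamma|.$$

The design consists of the points $(1,s)$ with $s\in\{l/(3N'):0\le l<3N'\}^{p-1}$, repeated as equally as possible. The design and $\Gamma$ satisfy the required norm bounds.

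Let $G_0$ be uniform on $\Gamma$, and write $f^0=f^{G_0}$. Averaging over the first coordinate of $\beta$ shows that

$$f^0_{x_i}(y)\le N^{-1}(h^{-1}+1)\le2p/M.\tag{D.1}$$

For a signed measure $\nu$ on $\Gamma$, define $f^\nu$ by (1.1). Put $\|\nu\|_*^2=n^{-1}\sum_i\int(f^\nu_{x_i})^2$, and let $\|\nu\|_2$ be the Euclidean norm of its weights.

**Lemma D.1.** *If $N\le M^2$ or $N'=N$, then*

$$\|\nu\|_*^2\ge\gamma\|\nu\|_2^2,\qquad\gamma=\exp\{-CN\log(1+N/M^2)\}.$$

*Proof of Lemma D.1.* Index the weights by integer vectors $z=(z_1,z')$. Plancherel's identity gives

$$\|\nu\|_*^2\ge\frac1{4\pi}\int e^{-\omega^2}\operatorname*{ave}_s\Big|\sum_z\nu_ze^{\mathrm i\omega h(z_1+s^\top z')}\Big|^2\mathrm d\omega.\tag{D.2}$$

Suppose first that $N\le M^2$. We use the following form of the inequality of Montgomery and Vaughan (1974): if the numbers $\theta_r$ are $\delta$-separated modulo one, then

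$$\sum_{l=0}^{m-1}\Big|\sum_rc_re^{2\pi\mathrm il\theta_r}\Big|^2\ge(m-\delta^{-1})\sum_r|c_r|^2.$$

Let $m=3N'$ and $\omega h\in[4\pi,6\pi]$. The numbers $\omega hr/(2\pi m)$, $0\le r<N'$, are $2/m$-separated modulo one. Applying the inequality in each coordinate of $s$ bounds the average in (D.2) below by

$$2^{1-p}\sum_{z'}\Big|\sum_{z_1}\nu_ze^{\mathrm i\omega hz_1}\Big|^2.$$

Integrating over this full period gives $\|\nu\|_*^2\ge2^{-p}h^{-1}e^{-36\pi^2/h^2}\|\nu\|_2^2$. This suffices, since $1\le h^{-2}\le2p^2N\log(1+N/M^2)$.

Now suppose that $N'=N>M^2$, and put $b=h\sqrt N\le1$. Let $q(\theta)=\sum_{0\le r<N}c_re^{\mathrm ir\theta}$ and $b/(3N)\le\vartheta\le\pi/N$. Lagrange interpolation at the points $e^{\mathrm i(\theta_0+l\vartheta)}$, $0\le l<N$, gives

$$\|c\|_2\le\sup|q|\le\frac{(2\pi/\vartheta)^{N-1}}{(N-1)!}\max_{l<N}|q(\theta_0+l\vartheta)|\le\Big(\frac{6\pi e}b\Big)^N\max_{l<N}|q(\theta_0+l\vartheta)|.$$

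Restrict (D.2) to $\omega h\in[b,2b]$, where $e^{-\omega^2}\ge e^{-4N}$. Apply the last bound in each coordinate of $s$, with $\vartheta=\omega h/(3N)$. Then apply it in the variable $\omega h$ with $\vartheta=b/N$, and integrate over $\theta_0\in[b,b+b/N]$. After absorbing powers of $N$, we obtain $\|\nu\|_*^2\ge(b/C)^{2pN}\|\nu\|_2^2$. The lemma follows because $\log(C/b)\le C\log(1+N/M^2)$. □

*Proof of Theorem 2.2.* For bounded $n$, a two-point comparison of the response laws $N(0,1)$ and $N(1,1)$ gives a constant lower bound. We may therefore assume that $n$ is large in terms of $p$.

**Case 1: $M^{2p-1}\le n$.** Put $m_0=d_n(M)^{1/p}$ and $t=\sqrt\Lambda/M$. Since $\log(1+t)\ge t/(1+t)$, we have $m_0\le M^2t(1+t)$. Consequently

$$m_0\le2M\Lambda,\qquad m_0\log(1+m_0/M^2)\le2\Lambda.$$

Take $N=N'=\lceil\max(2M,c_1m_0)\rceil$ with $c_1\le1/2$. Then $N\le3M\Lambda$ and $N\log(1+N/M^2)\le9+4c_1\Lambda$. The design exists because $(3N)^{p-1}\le(9\log n)^{p-1}\sqrt n\le n$. For small $c_1$, Lemma D.1 gives $\gamma\ge ce^{-\Lambda/2}$. Since $n/M^{2p-1}\ge e^{\Lambda-1}$,

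$$\frac{nM\gamma}{D^2}\ge c\,\frac{e^{\Lambda/2}}{\Lambda^{2p}}\ge c.\tag{D.3}$$

Choose $\lfloor D/2\rfloor$ disjoint pairs $(\beta_l,\beta_l')$ in $\Gamma$ and set

$$G_\theta=G_0+\frac1{2D}\sum_l\theta_l(\delta_{\beta_l}-\delta_{\beta_l'}),\qquad|\theta_l|\le1.$$

Then $f^0/2\le f^{G_\theta}\le3f^0/2$. Define the symmetric matrix $\Sigma$ by

$$\theta^\top\Sigma\theta=\sum_i\int(f^{G_\theta}_{x_i}-f^0_{x_i})^2/f^0_{x_i}.$$

The Fisher information is at most $2\Sigma$. By (D.1), Lemma D.1 and (D.3), $\Sigma\succeq c\,\mathrm{Id}$.

Given $\tilde f$, let $\tilde\theta$ minimize $\mathfrak H_n(\tilde f,f^{G_\theta})$ over the cube. The triangle inequality and the bounds on $f^{G_\theta}$ give

$$n\mathfrak H_n^2(\tilde f,f^{G_\theta})\ge\tfrac1{24}(\tilde\theta-\theta)^\top\Sigma(\tilde\theta-\theta).$$

Give $\theta$ the prior density $\prod_l\cos^2(\pi\theta_l/2)$, whose information matrix is $\pi^2\mathrm{Id}$. The inequality of Van Trees (1968) bounds the Bayes error matrix below by the inverse of the sum of the mean Fisher information and the prior information. Thus

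$$n\,\mathbb E\mathfrak H_n^2(\tilde f,f^{G_\theta})\ge\tfrac1{24}\operatorname{tr}\{\Sigma(2\Sigma+\pi^2\mathrm{Id})^{-1}\}\ge cD\ge c\,d_n(M).$$

**Case 2: $M^{2p-1}>n$.** A lower bound for one value of $M$ remains valid for all larger values. If $p=1$, or if $\Lambda$ is below a constant $\Lambda_0(p)$, then $d_n(M)\asymp d_n(n^{1/(2p-1)})$ and Case 1 applies. For $p\ge2$ we also have $d_n(n/\log n)\asymp n$. We may thus assume that $p\ge2$, $\Lambda\ge\Lambda_0$ and $M\le n/\log n$.

Take

$$N=\lceil M\rceil,\qquad N'=\min\{N,\lfloor n^{1/(p-1)}/3\rfloor\},\qquad k=\lceil16\sqrt{pnM/\Lambda}\rceil.$$

Then $N\le M^2$, $\gamma\ge c$ and $D\ge c\min(M^p,Mn)$. Since $\Lambda\le2p\log n$, we have $k\ge M$. For large $\Lambda_0$, we also have

$$D/(4k)\ge ce^{\Lambda/(4p)}\ge e^{\Lambda/(8p)}.\tag{D.4}$$

Let $G$ be the empirical measure of $k$ independent draws from $G_0$, and generate the responses from $G$. Bound Kullback–Leibler divergence by chi-square divergence, and use $0\le x_i^\top\beta\le M$ on $\Gamma$. The mutual information $\mathcal I$ between $G$ and the data then satisfies

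$$\mathcal I\le\sum_i\int\frac{\operatorname{Var}f^G_{x_i}(y)}{f^0_{x_i}(y)}\,\mathrm dy\le\frac nk\int\max_{0\le t\le M}\phi(y-t)\,\mathrm dy\le\frac{2nM}k.$$

The fourth moment formula for a sample mean gives $\mathbb E(f^G-f^0)^4\le3(f^0)^2/k^2+f^0/k^3$. By (D.1), $k\ge M$ and Markov's inequality, with probability at least $3/4$,

$$\frac1n\sum_i\int(f^G_{x_i}-f^0_{x_i})^4\le\frac C{k^2M}.$$

Call a realization *regular* if it satisfies this bound.

Let $G$ and $G'$ be regular, and suppose that $G$ puts mass at least $1/2$ outside the support of $G'$. Then $\|G-G'\|_2^2\ge1/(2k)$. For $T\ge1$, split the integrals defining $\|G-G'\|_*^2$ according to whether $|f^G-f^0|+|f^{G'}-f^0|\le T/M$. Use (D.1) on the first region and regularity on the second. With Lemma D.1, this gives

$$\frac ck\le\|G-G'\|_*^2\le\frac{CT}M\mathfrak H_n^2(f^G,f^{G'})+\frac{CM}{T^2k^2}.$$

Since $k\ge M$, a large constant $T$ yields $\mathfrak H_n^2(f^G,f^{G'})\ge4c_2M/k$ for some $c_2>0$.

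Let $\mathcal E$ be the event that $G$ is regular and $\mathfrak H_n^2(\tilde f,f^G)<c_2M/k$. Fix a value of $\tilde f$, and let $G'$ be one realization satisfying $\mathcal E$, if any exists. By the separation just proved, every realization satisfying $\mathcal E$ has more than half of its draws in the support of $G'$. By (D.4), their total prior probability is at most

$$2^k(k/D)^{k/2}\le e^{-k\Lambda/(16p)}.$$

Apply the data processing inequality to $\mathbf 1_{\mathcal E}$, under the joint law of $G$ and the data and under the product of their marginals. For large $\Lambda_0$, this gives

$$\mathbb P(\mathcal E)\le\frac{16p(\mathcal I+\log2)}{k\Lambda}\le\frac18+\frac{16p}{\Lambda_0}\le\frac14.$$

With probability at least $1/2$, therefore, $G$ is regular and $\mathcal E$ fails. On that event the loss is at least $c_2M/k\ge c\sqrt{M\Lambda/n}$. The Bayes risk, and hence the maximal risk, is at least $c\,d_n(M)/n$. □
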